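# When are two outcome rates enough? Aggregation and bounds in case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-control data do not reveal the outcome rate, so a marginal causal effect is identified only as a curve indexed by that rate. For the geometric odds ratio this curve is monotone, and bounds can be read off at the two ends of a plausible range. We determine which other effects share this property. We consider arbitrary contrasts of two aggregated risks, under weak continuity and monotonicity conditions and with no assumed functional form. The curve is monotone for every data distribution if and only if the contrast is an increasing function of the odds ratio and the aggregation is a power mean of the odds. Collapsibility follows as a consequence. Under any other aggregation, an effect can be positive at both ends of an arbitrarily short range and negative inside it. For the average treatment effect with $k$ strata, the largest possible number of sign changes is exactly $2k-1$ for even $k$ and $2k-2$ for odd $k$. Finally, geometric aggregation uniquely minimizes the worst-case width of the bounds, measured relative to effect heterogeneity and covariate imbalance.

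## 1 Introduction

An investigator who samples cases and controls separately chooses the fraction of cases in the data. The conditional odds ratio is unaffected by this choice (Cornfield, 1951), but most other effect measures depend on the outcome rate $\rho$ in the population. They can be estimated by reweighting when $\rho$ is known (van der Laan, 2008). Often only a range for $\rho$ is available, and the effect must be bounded.

Such bounds are well understood at a fixed covariate value (Manski, 1995; King and Zeng, 2002). There the risk ratio is monotone in $\rho$, while the risk difference is not. Jun and Lee (2021) give sharp bounds under several causal assumptions and note that the average log odds ratio is affine in $\rho$. Gabriel et al. (2022) allow unmeasured confounding. Marginal effects are more complicated than conditional ones, because changing $\rho$ moves both the conditional risks and the covariate distribution.

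A separate literature asks when a marginal effect is an average of conditional effects, a property called collapsibility (Huitfeldt et al., 2019; Colnet et al., 2023). Coston and Kennedy (2022) connect the two topics. They write a marginal effect as a contrast of two aggregated risks, treat the aggregation as a choice, and show that geometric aggregation makes the odds ratio collapsible. Their confidence interval rests on a second, apparently unrelated feature of that choice: the effect is monotone in $\rho$, so only the two ends of the range need to be examined.

We ask which contrasts and aggregations have this second feature. To our knowledge the question has not been considered before. We answer it in Section 3, and show in Section 4 that the feature is strictly stronger than collapsibility. Section 5 counts the sign changes that other aggregations permit. Section 6 proves that geometric aggregation gives the narrowest bounds in a worst-case sense, and Section 7 states the consequence for inference.

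The family of means that we obtain is classical. It has been characterized by associativity and homogeneity in the work of Kolmogorov, Nagumo and de Finetti (see Hardy et al., 1952), and it underlies the monotone additive statistics of Mu et al. (2024). We assume none of these properties. The main work is to derive them from the sampling design, after which we use the classical functional equation.

## 2 Problem setting

Let $A$ be a binary treatment, $Y$ a binary outcome, and $X$ a covariate with finitely many values, called strata. Finiteness strengthens our necessity results, since every counterexample is a finite table. Our sufficiency results hold for general $X$ whenever the corresponding integrals are finite.

A *case-control law* is an array of positive probabilities
$$q_{ay}(x)=P(X=x,A=a\mid Y=y).$$
Write $p_y=q_{0y}+q_{1y}$ and $\ell_a=\log(q_{a1}/q_{a0})$. The conditional odds ratio satisfies $\log OR(x)=\ell_1(x)-\ell_0(x)$.

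We assume consistency and ignorability given $X$, so that $\nu_a(x)=P(Y^a=1\mid X=x)$ equals $P(Y=1\mid A=a,X=x)$. Every outcome rate $\rho\in(0,1)$ is compatible with a given law. By Bayes' rule, the corresponding covariate distribution and risks are
$$p_\rho=(1-\rho)p_0+\rho p_1,\qquad \operatorname{logit}\nu_a(x;\rho)=\operatorname{logit}\rho+\ell_a(x). \tag{1}$$

**Definition 2.1 (Aggregation).** An aggregation $g$ assigns a number in $(0,1)$ to each finitely supported distribution on $(0,1)$, subject to three conditions.

- **(A1)** $g(\delta_v)=v$.
- **(A2)** For $v_1<\dots<v_m$, the map $w\mapsto g(\sum_i w_i\delta_{v_i})$ is continuous on the closed probability simplex.
- **(A3)** In the interior of that simplex, moving weight from $v_1$ to $v_m$ strictly increases $g$ when $m\ge2$.

The class contains all quasi-arithmetic means, that is, averages taken on a continuous, strictly increasing scale. It also contains every Fréchet mean or M-functional that solves $\sum_iw_i\psi(v_i,z)=0$, where $\psi$ is continuous, strictly decreasing in $z$, and zero at $z=v$.

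**Definition 2.2 (Marginal effect).** A contrast is a continuous function $f:(0,1)^2\to\mathbb R$ that is strictly increasing in its first argument, strictly decreasing in its second, and constant on the diagonal. We normalize that constant to zero. Let $g_a(\rho)$ be $g$ applied to the distribution of $\nu_a(X;\rho)$ under $X\sim p_\rho$. The marginal effect is
$$\tau(\rho)=f\{g_1(\rho),g_0(\rho)\}.$$

This is the form of marginal effect in Definition 4.1 of Coston and Kennedy (2022). Its identified set, given $\rho\in[\underline\rho,\overline\rho]$, is $\tau([\underline\rho,\overline\rho])$. Its sign is that of $g_1-g_0$, whatever the contrast.

**Definition 2.3 (Power mean of the odds).** Put $\phi_\kappa(u)=e^{\kappa u}$ for $\kappa\neq0$ and $\phi_0(u)=u$. The power mean of the odds of order $\kappa$ aggregates a random risk $V$ by
$$\operatorname{logit}g=\phi_\kappa^{-1}\big(\mathbb E[\phi_\kappa(\operatorname{logit}V)]\big).$$

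Order $0$ is geometric aggregation, and order $-1$ is the harmonic mean of the risks. Define
$$M_{ay}=\sum_xp_y(x)\phi_\kappa\{\ell_a(x)\},\qquad m_a(\rho)=(1-\rho)M_{a0}+\rho M_{a1}.$$
Then (1) gives
$$\operatorname{logit}g_a(\rho)=\operatorname{logit}\rho+\phi_\kappa^{-1}\{m_a(\rho)\}. \tag{2}$$
The marginal odds ratio is therefore
$$\gamma_\kappa(\rho)=\left\{\frac{m_1(\rho)}{m_0(\rho)}\right\}^{1/\kappa}\quad(\kappa\ne0),\qquad \gamma_0(\rho)=e^{m_1(\rho)-m_0(\rho)}. \tag{3}$$
Here $\gamma_0$ is the geometric odds ratio. Each $\gamma_\kappa$ is monotone in $\rho$ because $m_0$ and $m_1$ are affine.

**Miscellaneous notation.** We write $G$ for $g$ on the logit scale, so that $G(\sum w_i\delta_{u_i})=\operatorname{logit}g(\sum w_i\delta_{\operatorname{expit}u_i})$. For a vector $u$, $\operatorname{range}(u)=\max u-\min u$. Total variation distance is $\mathrm{TV}(p,p')=\frac12\sum_x|p(x)-p'(x)|$.

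## 3 Identifiability

We first record which covariate distributions and risks can occur together.

**Lemma 3.1.** Let $p_0,p_1$ be positive probability vectors and $\lambda=\log(p_1/p_0)$. The functions $(p_0,p_1,\ell_0,\ell_1)$ come from a case-control law if and only if, in each stratum, either $\lambda$ lies strictly between $\ell_0$ and $\ell_1$ or all three are equal.

*Proof.* Every law satisfies $e^\lambda=\pi e^{\ell_1}+(1-\pi)e^{\ell_0}$ with $\pi=q_{10}/p_0\in(0,1)$. Conversely, solve this equation for $\pi$, taking $\pi=1/2$ when all three are equal. Then set $q_{10}=\pi p_0$, $q_{00}=(1-\pi)p_0$ and $q_{a1}=e^{\ell_a}q_{a0}$. ∎

**Definition 3.1.** A *hidden reversal* for $g$ consists of a law and rates $\rho_-<\rho_*<\rho_+$ such that $g_1>g_0$ at both $\rho_-$ and $\rho_+$, but $g_1<g_0$ at $\rho_*$. The pair $(f,g)$ has the *endpoint property* if, for every law and every range, the identified set is the interval between $\tau(\underline\rho)$ and $\tau(\overline\rho)$.

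The endpoint property is equivalent to monotonicity of $\tau$ for every law. Excluding hidden reversals asks much less, since it concerns only signs. It is nevertheless enough to determine the aggregation up to one parameter.

**Theorem 3.1.** An aggregation has no hidden reversal if and only if it is a power mean of the odds. For any other aggregation and any $\epsilon>0$, there is a hidden reversal in which

1. $\rho_+-\rho_-<\epsilon$;
2. $|\log OR(x)|<\epsilon$ in every stratum;
3. $|P(A=1\mid X=x)-1/2|<\epsilon$ in every stratum of the population with outcome rate $\rho_*$.

Thus reversals do not require a wide range, strong effects or poor overlap. The proof is in Appendix 9.1. It perturbs a randomized experiment whose two arms have the same distribution of risks. In the absence of reversals, the level sets of $G$ must be parallel hyperplanes, and their direction must be unchanged by a shift of the log odds.

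The full endpoint property also determines the contrast.

**Theorem 3.2.** The pair $(f,g)$ has the endpoint property if and only if $g$ is a power mean of the odds and $f$ is a strictly increasing function of the odds ratio.

The proof is in Appendix 9.2. In particular, although the risk ratio is monotone in $\rho$ within each stratum, no aggregation makes the marginal risk ratio monotone for every law.

**Remark 3.1.** Some restriction like (A2)–(A3) is needed. The midrange of the log odds ignores the weights, and so gives an odds ratio that does not depend on $\rho$.

The median also lies outside our class, but it does have hidden reversals. Take
$$p_0=(.44,.46,.01,.09),\quad p_1=(.44,.46,.09,.01),\quad \ell_1=(3,-2,3,-2),\quad \ell_0=(-3,2,2,-3).$$
Lemma 3.1 applies. The marginal log odds ratio takes the successive values $1,-4,1$, with jumps at $\rho=3/8$ and $5/8$.

## 4 On collapsibility

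The endpoint property makes no reference to conditional effects, yet it forces the marginal effect to be an average of them.

**Corollary 4.1.** Suppose $(f,g)$ has the endpoint property. Then for some $\kappa$ the marginal odds ratio is the power mean of order $\kappa$ of the conditional odds ratios, with weights proportional to $p_\rho(x)e^{\kappa\ell_0(x)}$. If $g$ also commutes with the relabeling $v\mapsto1-v$ of the outcome, then $g$ is geometric aggregation.

*Proof.* Apply Theorem 3.2 and substitute $\ell_1=\ell_0+\log OR$ in (3). Relabeling turns order $\kappa$ into order $-\kappa$, and distinct orders give distinct means. ∎

Collapsibility does not imply the endpoint property. Consider the Fréchet mean for the metric $|\operatorname{logit}v-\operatorname{logit}z|^{3/4}$. Its logit version $G$ increases in each atom and commutes with translations. Its marginal odds ratio therefore always lies between the smallest and largest conditional odds ratios.

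This mean commutes with relabeling, so the only power mean it could equal is the geometric one. But $G(\frac13\delta_0+\frac23\delta_1)=\frac45$, not $\frac23$. By Theorem 3.1, it has hidden reversals.

## 5 Sign changes

### 5.1 The average treatment effect

Arithmetic aggregation gives the usual marginal risks $\mathbb E[Y^a]$. The resulting risk ratio and population odds ratio exceed one exactly when the average treatment effect (ATE) is positive.

Put $t=\rho/(1-\rho)$ and $r_a=q_{a0}/q_{a1}$. Then $\nu_a=t/(t+r_a)$ and $p_\rho=(1-\rho)\{q_{11}(t+r_1)+q_{01}(t+r_0)\}$. Hence
$$\mathrm{ATE}(\rho)=\rho\sum_x\{r_0(x)-r_1(x)\}\left\{\frac{q_{11}(x)}{t+r_0(x)}+\frac{q_{01}(x)}{t+r_1(x)}\right\}. \tag{4}$$

**Example.** Consider a single binary covariate with the following law.

| $X$ | Treated cases | Untreated cases | Treated controls | Untreated controls | $OR(X)$ |
|---|---|---|---|---|---|
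| 1 | 0.2 | 0.1 | 0.1 | 0.6 | 12 |
| 2 | 0.1 | 0.6 | 0.2 | 0.1 | 1/12 |

Equation (4) becomes
$$\mathrm{ATE}(\rho)=\frac{4.4\,\rho\,(t-1)(t^2-3t+1)}{(t+6)(6t+1)(t+2)(2t+1)}.$$
The sign changes three times, at $\rho=1/2$ and $\rho=(1\pm1/\sqrt5)/2$.

Reversals can also be large. Take $p_0=p_1=(0.1,0.9)$, $e^{\ell_1}=(100,1/3)$ and $\ell_0=-\ell_1$. The population odds ratio is about $2.07$ at both $\rho=0.01$ and $\rho=0.99$, and about $0.23$ at $\rho=0.5$.

**Theorem 5.1.** Let $N_k=2k-1$ for even $k$ and $N_k=2k-2$ for odd $k$. With $k$ strata, the ATE either vanishes identically or has at most $N_k$ zeros in $(0,1)$. Some law with $k$ strata has $N_k$ sign changes. With one additional stratum, these can be placed at any $N_k$ prescribed outcome rates.

*Proof.* We use the standard sign-counting argument for partial fractions. Combine equal poles in (4) and discard zero coefficients. Unless the sum vanishes, it becomes
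$$R(t)=\sum_{i=1}^n\frac{c_i}{t+z_i},\qquad 0<z_1<\dots<z_n,\quad n\le2k.$$
Its numerator has degree at most $n-1$. Whenever $c_i$ and $c_{i+1}$ have the same sign, $R$ has a negative zero between the corresponding poles. So the number of positive zeros is at most the number of sign changes in $(c_i)$, which is at most $2k-1$.

The two terms from one stratum have the same sign. If $k$ is odd, one of the signs is carried by at most $(k-1)/2$ strata, and hence by at most $k-1$ coefficients. Each coefficient takes part in at most two sign changes, which gives the bound $2k-2$.

For sharpness let $k\ge2$ and $N=N_k$. Choose distinct positive $t_1,\dots,t_N$ and $0<z_1<\dots<z_{N+1}$, and set
$$R(t)=\frac{\prod_{i=1}^N(t-t_i)}{\prod_{j=1}^{N+1}(t+z_j)}.$$
Its partial fraction coefficients alternate in sign. For even $k$ there are $k$ terms of each sign. For odd $k$ there are $k$ of one sign and $k-1$ of the other, and we split one of the former into two halves. In both cases the terms can be grouped into $k$ pairs, each with a common sign and two distinct poles.

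Each pair defines a stratum. Label its two $z$-values $r_0,r_1$ so that $r_0-r_1$ has the common sign. Match coefficients in (4) to obtain $q_{11},q_{01}>0$, and put $q_{a0}=r_aq_{a1}$.

Finally, divide $q_{ay}$ by its total $S_y=\sum_{a,x}q_{ay}(x)$. This replaces $R(t)$ by $R(tS_0/S_1)/S_1$, which still has $N$ sign changes. To keep the zeros at the $t_i$, first add a stratum with $r_0=r_1$ that makes $S_0=S_1$. Such a stratum contributes nothing to (4). ∎

### 5.2 Other scales

Under arithmetic aggregation the number of sign changes is thus unbounded as the number of strata grows. The next result, proved in Appendix 9.3, identifies all quasi-arithmetic means for which it stays bounded.

**Theorem 5.2.** Let $G(F)=\phi^{-1}(\int\phi\,dF)$ with $\phi$ continuous and strictly increasing on $\mathbb R$. The number of sign changes of $g_1-g_0$ is bounded over all laws if and only if
$$\phi(u)=\sum_{j=1}^JP_j(u)e^{\kappa_ju}$$
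for finitely many polynomials $P_j$ and real numbers $\kappa_j$.

A nonconstant function of this form is unbounded and extends to an entire function. The count is therefore unbounded on every bounded scale, such as the arcsine scale. It is also unbounded for $\phi(u)=-\log(1+e^{-u})$, which gives the geometric mean of the *risks*. It matters that geometric aggregation is applied to the odds.

## 6 Width of the bounds

We next compare aggregations by the width of their identified sets. Let $OR_g(\rho)$ be the marginal odds ratio under $g$. Let $C(g)$ be the smallest constant such that
$$|\log OR_g(\rho)-\log OR_g(\rho')|\le C(g)\,|\rho-\rho'|\;\mathrm{TV}(p_0,p_1)\,\operatorname{range}(\ell_1-\ell_0) \tag{5}$$
for all laws and all $\rho,\rho'$. Set $C(g)=\infty$ if there is no such constant. The three factors on the right measure uncertainty about the outcome rate, covariate imbalance between cases and controls, and effect heterogeneity.

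**Theorem 6.1.** Every aggregation has $C(g)\ge1$, with equality if and only if $g$ is geometric. Moreover, if $C(g)<\infty$, then
$$\Big|G\Big(\sum_xp(x)\delta_{u(x)}\Big)-\sum_xp(x)u(x)\Big|\le\{C(g)-1\}\operatorname{range}(u) \tag{6}$$
for all probability vectors $p$ and real vectors $u$.

By (6), any nearly optimal aggregation is nearly geometric.

*Proof.* For geometric aggregation, the difference in (5) is $(\rho-\rho')\sum_x(p_1-p_0)(\ell_1-\ell_0)$. Hence its constant is at most one.

Now let $C=C(g)<\infty$, and abbreviate the first term in (6) by $G_p(u)$. For positive $p$, take $p_0=p_1=p$, $\ell_0\equiv-1$ and $\ell_1=u+c$, with $c$ so large that $\ell_1>0$. This is a law by Lemma 3.1, and the right side of (5) vanishes. So $G_p(u+c+s)-s$ is constant in $s=\operatorname{logit}\rho$. That is, $G$ commutes with translations.

Next take any positive $p_0,p_1$ and any vectors $u,u'$. For large $c$, the choices $\ell_1=u+c$ and $\ell_0=u'-c$ give a law. Its marginal log odds ratio is $2c+D(p_\rho)$, where $D(p)=G_p(u)-G_p(u')$. Letting $\rho\to1$ and $\rho'\to0$ in (5) yields
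$$|D(p_1)-D(p_0)|\le C\,\mathrm{TV}(p_0,p_1)\operatorname{range}(u-u').$$
By (A2), this extends to all probability vectors.

Suppose $u-u'=h\mathbb 1_S$, where $h>0$ and $0<p(S)<1$. Then $D$ equals $h$ at $p(\cdot\mid S)$ and $0$ at $p(\cdot\mid S^c)$. These two vectors lie at distances $1-p(S)$ and $p(S)$ from $p$, so
$$h-Ch\{1-p(S)\}\le D(p)\le Ch\,p(S).$$
It follows that $C\ge1$ and $|D(p)-hp(S)|\le(C-1)h$.

Discard any strata with $p(x)=0$. The vector $u$ is built from the constant $\min u$ by adding such layers $h\mathbb 1_S$, with heights summing to $\operatorname{range}(u)$. Summing over the layers proves (6), which forces geometric aggregation when $C=1$. ∎

## 7 Inference

Theorem 3.2 says exactly when inference can be reduced to the two ends of the range.

**Corollary 7.1.** For the pairs in Theorem 3.2, any interval that covers both $\tau(\underline\rho)$ and $\tau(\overline\rho)$ covers the whole identified set. For every other pair, there is a population, and a range containing its outcome rate, with the following property. Any confidence interval whose limits converge in probability to the two endpoint effects covers the true effect with probability tending to zero.

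*Proof.* The first claim is monotonicity. For the second, Theorem 3.2 supplies a law, a range and an interior rate whose effect lies outside the closed interval between the endpoint effects. Take that rate as the truth. ∎

For the power means, the four numbers $M_{ay}$ determine the entire curve. Up to a common factor or shift that cancels in (3), they are outcome-conditional means of a smooth function of the sample outcome regression. Coston and Kennedy (2022, Theorem 9.1) give estimators for functionals of this form.

## 8 Conclusion

Among contrasts of aggregated risks, two outcome rates always suffice only for odds ratios formed from power means of the odds. Within this family, geometric aggregation is the only member that treats the two outcome labels symmetrically. Among all aggregations, it is the only one that attains the optimal constant in (5).

The classification does not cover summaries that cannot be written as in Definition 2.2, such as $\mathbb E[OR(X)]$. Nor does it make the geometric odds ratio a substitute for the ATE, since the two can differ in sign. When the ATE is the target, Theorem 5.1 shows that the whole range must be examined, because no fixed finite grid of outcome rates detects every reversal.

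## 9 Appendix

### 9.1 Proof of Theorem 3.1

Power means have no hidden reversal, by the monotonicity of (3). Conversely, fix $\epsilon>0$ and suppose that $g$ has no hidden reversal satisfying conditions 1–3. We show that $g$ is a power mean of the odds.

Call $u=(u_1<\dots<u_m)$ a *grid* if $m\ge3$ and consecutive gaps are less than $\epsilon/2$. Every translate $u+s$ of a grid is a grid. Write
$$H_u(w)=G\Big(\sum_iw_i\delta_{u_i}\Big).$$
Let $\Delta$ be the open simplex in $\mathbb R^m$, let $E=\{z:\sum_iz_i=0\}$, and let $e=e_m-e_1\in E$, where the $e_i$ are the coordinate vectors. By (A3), $H_u$ is strictly increasing in direction $e$ on $\Delta$.

**Step 1: Perturbing a null experiment.** Fix a grid $u$ and $w\in\Delta$, and put $v_i=\operatorname{expit}u_i$. Use as strata the pairs $(i,j)$ with $|i-j|\le2$. Give them symmetric positive masses with row sums $w_i$, by placing a small constant off the diagonal and the remainder on it.

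In stratum $(i,j)$, assign treatment by a fair coin and let $\nu_1=v_i$ and $\nu_0=v_j$. This population has outcome rate $\rho_*=\sum_iw_iv_i$. Its case-control law has
$$\ell_1(i,j)=u_i-\operatorname{logit}\rho_*,\qquad \ell_0(i,j)=u_j-\operatorname{logit}\rho_*,$$
and both $p_0$ and $p_1$ are symmetric arrays.

Choose any $h\in(0,\epsilon/2)$ such that $\rho_\pm=\rho_*\pm h$ lie in $(0,1)$. Put $s_\pm=\operatorname{logit}\rho_\pm-\operatorname{logit}\rho_*$. Let $w_\pm\in\Delta$ be the common vector of row and column sums of $p_{\rho_\pm}$.

Keep $\ell_0,\ell_1$ fixed, and perturb each of $p_0,p_1$ by an off-diagonal array with total zero. Off the diagonal, the condition of Lemma 3.1 is a strict inequality and the resulting $q$ depends continuously on $(p_0,p_1)$. All small perturbations therefore give laws that satisfy conditions 1–3.

The linear map from such an array to its row and column sums is onto $E\times E$. Indeed, for each $i<m$ there is a valid index $j\in\{i-1,i+2\}$. Moving mass from $(i,j)$ to $(i+1,j)$ changes the row sums in direction $e_{i+1}-e_i$ and fixes the column sums. Columns are handled in the same way.

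Since $(p_0,p_1)\mapsto(p_{\rho_-},p_{\rho_+})$ is a linear bijection, we can prescribe the perturbations at $\rho_-$ and $\rho_+$ independently. The perturbation at $\rho_*$ is their average. Row sums determine $g_1$ and column sums determine $g_0$. Hence there is an open ball $B\subset E$ about zero such that, for all $\xi,\xi',\zeta,\zeta'\in B$,
$$
\left.\begin{aligned}
H_{u+s_-}(w_-+\xi)&>H_{u+s_-}(w_-+\xi')\\
H_{u+s_+}(w_++\zeta)&>H_{u+s_+}(w_++\zeta')
\end{aligned}\right\}
\ \Longrightarrow\
H_u\Big(w+\frac{\xi+\zeta}2\Big)\ge H_u\Big(w+\frac{\xi'+\zeta'}2\Big). \tag{7}
$$

Suppose $\xi\in B$ satisfies $H_{u+s_-}(w_-+\xi)=H_{u+s_-}(w_-)$, and let $\zeta\in B$. For small $\delta>0$, (A3) allows us to apply (7) to both quadruples
$$(\xi+\delta e,\ 0,\ \zeta+\delta e,\ \zeta)\qquad\text{and}\qquad(\delta e,\ \xi,\ \zeta+\delta e,\ \zeta).$$
Letting $\delta\downarrow0$ gives
$$H_u\Big(w+\frac{\xi+\zeta}2\Big)=H_u\Big(w+\frac\zeta2\Big)\qquad\text{for all }\zeta\in B. \tag{8}$$

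**Step 2: The level sets are parallel hyperplanes.** Write $E=E'\oplus\mathbb Re$. By continuity and strict monotonicity in direction $e$, the level set of $H_{u+s_-}$ through $w_-$ is locally a graph. It consists of the points $w_-+\xi(z)$, where $\xi(z)=z+\alpha(z)e$ for small $z\in E'$, with $\alpha$ continuous and $\alpha(0)=0$.

For small $z,z'$, three applications of (8) give
$$H_u\Big(w+\frac{\xi(z)+\xi(z')}2\Big)=H_u\Big(w+\frac{\xi(z')}2\Big)=H_u(w)=H_u\Big(w+\frac{\xi(z+z')}2\Big).$$
The first and last arguments differ by a multiple of $e$, so by (A3) they coincide. Thus $\alpha(z+z')=\alpha(z)+\alpha(z')$ near zero. Being continuous, $\alpha$ agrees with a linear map near zero. Let $L\subset E$ be the graph of that map, a hyperplane not containing $e$.

By (8), $H_u(w+\xi+ce)=H_u(w+ce)$ for all small $\xi\in L$ and small $c\in\mathbb R$. The right side is strictly increasing in $c$. So, near $w$, the level sets of $H_u$ are exactly the translates of $L$. This shows that $L$ does not depend on $h$ and is locally constant in $w$. Since $\Delta$ is connected, $L$ depends only on the grid, and we write $L(u)$.

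The same conclusion applies to the grid $u+s_-$. Its level set through $w_-$ was used to define $L$, so $L(u+s_-)=L(u)$. Exchanging the roles of the two endpoints gives $L(u+s_+)=L(u)$. As $h$ varies, the shifts $s_\pm$ fill a punctured neighborhood of zero. Because the grid was arbitrary, $s\mapsto L(u+s)$ is locally constant, and hence
$$L(u+s)=L(u)\qquad\text{for every }s\in\mathbb R. \tag{9}$$

**Step 3: The aggregation is quasi-arithmetic.** Choose $b^u\in\mathbb R^m$ with $L(u)=\{z\in E:b^u\cdot z=0\}$ and $b^u\cdot e>0$. Each slice $\{w\in\Delta:b^u\cdot w=c\}$ is convex, and $H_u$ is locally constant on it. Therefore $H_u(w)=\Phi_u(b^u\cdot w)$ for some function $\Phi_u$.

Moving in direction $e$ shows that $\Phi_u$ is continuous and strictly increasing. By (A2) it is bounded, and the representation extends to the closed simplex. There,
$$H_u(w)\le H_u(w')\iff b^u\cdot w\le b^u\cdot w'. \tag{10}$$
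This ordering determines $b^u$ up to a positive affine transformation. By (A1), the entries of $b^u$ are strictly increasing.

Consider grids containing $0$ and $1$, and normalize $b^u$ to take the values $0$ and $1$ at those points. The union of two such grids is again a grid, so by uniqueness the normalized vectors agree at common points. They define one strictly increasing function $\phi:\mathbb R\to\mathbb R$.

Given a finitely supported $F$, choose such a grid containing its support and the point $G(F)$. Since $G(F)=G(\delta_{G(F)})$, (10) gives
$$\phi\{G(F)\}=\int\phi\,dF.$$

**Step 4: The scale is linear or exponential.** By Step 3, the restriction of $\phi$ to any grid is a valid choice of $b^u$. By (9), $\phi(\cdot+s)$ is then a positive affine function of $\phi$ on every grid. Using grids that contain $0$ and $1$, we obtain
$$\phi(z+s)=c(s)\phi(z)+\phi(s),\qquad c(s)>0,$$
for all real $z,s$. Computing $\phi(1+s)$ in both orders gives $c(s)=1+\beta\phi(s)$, where $\beta=c(1)-1$.

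If $\beta=0$, then $\phi$ is additive and increasing, so $\phi(z)=z$. If $\beta\ne0$, then $c(z+s)=c(z)c(s)$ and $c$ is positive and strictly monotone. Hence $c(z)=e^{\kappa z}$ with $\kappa\ne0$, and $\phi=(\phi_\kappa-1)/\beta$. In both cases $g$ is a power mean of the odds. ∎

### 9.2 Proof of Theorem 3.2

We first show that the arrays $(M_{ay})$ in (2) can be chosen quite freely.

**Lemma 9.1.** If $\kappa\neq0$, every array $(M_{ay})$ with entries greater than one is a limit of arrays arising from laws. If $\kappa=0$, every real array is such a limit.

*Proof.* Write the target as $M_{ay}=\phi_\kappa(0)+b_{ay}$. When $\kappa\ne0$ each $b_{ay}$ is positive. When $\kappa=0$ we may assume each is nonzero.

Fix $\delta>0$ and let $\epsilon>0$ be small. For each $(a,y)$, create a stratum with $p_y=\epsilon$, $p_{1-y}=\epsilon\delta$ and $\ell_a=\phi_\kappa^{-1}(b_{ay}/\epsilon)$. As $\epsilon\to0$, $\ell_a$ diverges while $\lambda=\log(p_1/p_0)$ stays fixed. Put $\ell_{1-a}$ at distance one from $\lambda$, on the side opposite to $\ell_a$.

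Add a fifth stratum with $p_0=p_1=1-2\epsilon(1+\delta)$ and $\ell_0=\ell_1=0$. By Lemma 3.1 this is a law. As $\epsilon\to0$, its array tends to $\phi_\kappa(0)+b_{ay}+\delta b_{a,1-y}$. Now let $\delta\to0$. ∎

*Proof of the theorem.* Sufficiency follows from (3). For necessity, the endpoint property excludes hidden reversals, so by Theorem 3.1 $g$ is a power mean of the odds of some order $\kappa$.

Put $\tilde f(u,v)=f(\operatorname{expit}u,\operatorname{expit}v)$, and let $G_a(\rho)$ denote the right side of (2). Pointwise limits of monotone functions are monotone. So $\tilde f\{G_1(\rho),G_0(\rho)\}$ is monotone for every array in Lemma 9.1.

Fix $d>0$, $v<v'$ and $y\in\{0,1\}$. For any such array, $G_0$ runs continuously from $-\infty$ to $\infty$. There are therefore rates $\rho<\rho'$ with $G_0(\rho)=v$ and $G_0(\rho')=v'$. We construct arrays indexed by $K\to\infty$ with two properties:

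- **(i)** $G_1<G_0$ at all rates sufficiently close to $y$;
- **(ii)** $G_1-G_0\to d$ at both $\rho$ and $\rho'$.

If $\kappa=0$, put $c=(2y-1)K$ and take
$$M_{00}=M_{01}=c,\qquad M_{1y}=c-1,\qquad M_{1,1-y}=c+d.$$
Then (i) is immediate, and (ii) holds because $\rho,\rho'\to1-y$.

If $\kappa\ne0$, take $\{M_{0y},M_{1y}\}=\{2,3\}$, ordered so that (i) holds, and
$$M_{0,1-y}=K,\qquad M_{1,1-y}=Ke^{\kappa d}.$$
We claim that $m_0(\rho)\to\infty$. Otherwise $m_0(\rho)\ge2$ is bounded along a subsequence, and then so is $\operatorname{logit}\rho$ by (2). This contradicts $m_0(\rho)\ge K\min(\rho,1-\rho)$. The same argument applies at $\rho'$. Since $m_1-e^{\kappa d}m_0$ is bounded, (ii) follows.

Both $\tilde f(v+d,v)$ and $\tilde f(v'+d,v')$ are positive. If the first is smaller, take $y=1$ and $K$ large. The effect then rises from $\rho$ to $\rho'$ and later becomes negative. If the first is larger, take $y=0$. The effect then starts negative, is positive at $\rho$, and is smaller at $\rho'$. Either case contradicts monotonicity.

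Hence $\tilde f(v+d,v)$ does not depend on $v$ when $d>0$. For $d<0$, apply the same argument to the contrast $(a,b)\mapsto-f(b,a)$, which inherits the endpoint property by exchanging the treatment labels. We conclude that $\tilde f(u,v)=\tilde f(u-v,0)$, a strictly increasing function of the odds ratio. ∎

### 9.3 Proof of Theorem 5.2

At $s=\operatorname{logit}\rho$, the sign of $g_1-g_0$ is the sign of
$$D_q(s)=\sum_x\{p_0(x)+e^sp_1(x)\}\big[\phi\{s+\ell_1(x)\}-\phi\{s+\ell_0(x)\}\big].$$
Let $W$ be the set of positive multiples of such functions. Mixing two laws on disjoint strata gives convex combinations, and exchanging the treatment labels changes the sign. So $W$ is a vector space.

Let $V$ be the span of the differences $\phi(\cdot+a)-\phi(\cdot+b)$. Consider a law with one small stratum in which $(\ell_1,\ell_0)=(a,b)$, completed by a stratum with $\ell_1=\ell_0$. By Lemma 3.1, $W$ contains
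$$(1+e^{s+\lambda})\{\phi(s+a)-\phi(s+b)\}$$
for every $\lambda$ strictly between $a$ and $b$. Taking two values of $\lambda$ shows that $W=V+e^sV$.

If $\dim W\ge n$, there are $n$ points at which members of $W$ take arbitrary prescribed values. Alternating values give at least $n-1$ sign changes. A bound on the number of sign changes therefore makes $V$ finite-dimensional. The span of the translates of $\phi$, which is $U=V+\mathbb R\phi$, is then finite-dimensional too.

A finite-dimensional translation-invariant space of continuous complex functions on $\mathbb R$ is the solution space of a homogeneous linear differential equation with constant coefficients (Anselone and Korevaar, 1964). Apply this to the complexification of $U$, and suppose that some characteristic root $\alpha+i\beta$ has $\beta\ne0$.

Differences of translates of members of $U$ lie in $V$. The function $e^{(\alpha+i\beta)s}$ is a multiple of a difference of its own translates, so $e^{\alpha s}\cos\beta s\in V\subset W$. This function changes sign infinitely often, a contradiction. All roots are thus real, and $\phi$ has the stated form.

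Conversely, suppose $\phi$ has that form. Then there are a finite set $\Lambda\subset\mathbb R$ and an integer $n$ such that $W$ lies in the span of the functions $s^ie^{\kappa s}$ with $0\le i<n$ and $\kappa\in\Lambda$. A nonzero member of this span has at most $n|\Lambda|-1$ real zeros, by repeatedly dividing by an exponential and applying Rolle's theorem. ∎
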